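# Forgetting in Pieces: the price of modularity when forgetting in answer set programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a set of atoms $V$ cannot be forgotten from a propositional answer set program $P$ under strong persistence, the answer sets can still be preserved, but added rules can no longer always be left untouched. Gonçalves, Knorr, Leite and Woltran asked whether such forgetting can nevertheless be made modular. We give a negative worst-case answer under a very permissive reading of modularity. Take any such $P$ and $V$, and add $n\ge2$ modules that avoid $V$ and may use $m$ further atoms. Once $m$ exceeds a bound linear in $n$, no method that outputs a union of programs over the remaining atoms, each computed from *all modules but one*, always preserves the answer sets.

We then determine what modularity costs in terms of one integer $\omega\ge2$, the degree of the instance. For fixed $P$, $V$ and $n$, it takes $(\omega-1)m\pm O(1)$ auxiliary atoms if their values must be a fixed function of the remaining atoms. Without auxiliary atoms, it takes rewriting $\Theta(2^{m(1-1/\omega)})$ rules at a time. The lower bounds are unconditional. They use positive disjunctive modules whose size is exponential in the number of atoms.

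## 1 Introduction

Gonçalves et al. (2017) showed that whoever must forget atoms from an answer set program, and cannot do so under *strong persistence*, has three natural options. One may gain answer sets, lose answer sets, or give up leaving the other rules of the program as they are. In this paper, we determine how much has to be given up under the third option.

*Forgetting* removes atoms from a knowledge base while keeping what it says about the others. In Answer Set Programming (ASP), many operators and postulates have been proposed for this task (see Gonçalves et al. 2023 for a survey). The central postulate, strong persistence **(SP)** (Knorr and Alferes 2014), asks that the result behave like the original program next to any rules that avoid the forgotten atoms. It is unattainable precisely for the instances that satisfy a criterion called $\Omega$ (Gonçalves et al. 2016; 2020).

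The three options above correspond to three classes of operators, $\mathsf F_{\sf SP}$, $\mathsf F_{\sf R}$ and $\mathsf F_{\sf M}$. The first two are modular, as they only need to process the rules that mention the forgotten atoms. Only the third preserves the answer sets. Gonçalves et al. (2017) close by asking whether it too can be applied in a modular way.

Later work recovers modularity by changing the problem. One can admit only facts as additions (Gonçalves et al. 2019) or extend the language with forks (Aguado et al. 2019). Saribatur and Woltran (2024) restrict the vocabulary of the added rules and apply one fixed projection to them. Syntactic operators have also been developed (Berthold et al. 2019; Berthold 2022). To our knowledge, all existing impossibility results for such additions assume that the added rules are kept or projected.

But what if these rules may be *rewritten*, as in the modular translations studied by Janhunen (2006)? Criterion $\Omega$ does not by itself exclude this. The standard example of an atom that cannot be forgotten admits a rule-by-rule rewriting, as long as the added rules use no new atoms (Example 3).

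Let $P$ contain the rules that mention the set $V$ to be forgotten, and let it have $u$ other atoms. Let the rest of the program, the *context*, use $m$ further atoms. We assign to $\langle P,V\rangle$ a *degree* $\omega\le 2^{|V|}$, such that $\Omega$ holds exactly when $\omega\ge2$, and prove three results for such instances.

*First*, preserving answer sets is a global operation. Split the context into $n\ge 2$ modules, and let the result be a union of $n$ programs over the remaining atoms, each computed in an arbitrary way from $P$ and all modules but one. If $m>u+6n$, every such method gives wrong answer sets for some modules (Corollary 1). This applies to $\mathsf F_{\sf M}$ and to every other operator that preserves answer sets. Moreover, such a method that never loses an answer set has a spurious one on all but an exponentially small fraction, in $m$, of an explicit family of contexts (Theorem 2).

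*Second*, modularity can be restored with *silent* auxiliary atoms, whose values in an answer set are a fixed function of the remaining atoms. It suffices to take $\omega$ renamed copies of the context (Theorem 1). For a fixed instance and fixed $n$, the resulting $(\omega-1)m+O(1)$ auxiliary atoms are optimal up to an additive constant, even for methods that see all modules but one (Corollary 2).

*Third*, atoms can be traded for locality. With $z$ silent auxiliary atoms, the number of context rules that must be rewritten together is $\Theta(\max\{1,2^{m-(m+z)/\omega}\})$, with constants depending only on $u$ (Theorem 3).

The lower bounds place no limit on the size of the result or on the time to compute it. They use positive disjunctive contexts with fewer than $2^{u+m}$ rules. The main technical ingredient is a bound on covering several instances of set intersection in multiparty communication complexity (Lemma 3), which we prove from scratch.

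After the necessary background, we introduce the degree, define forgetting in pieces, and establish its limits. We then prove the trade-off and conclude.

## 2 Forgetting in ASP

**Logic programs.** A *program* over a finite set of atoms $\mathcal A$ is a finite set of rules
$$H\leftarrow B,\ \mathit{not}\,B',\ \mathit{not}\,\mathit{not}\,B'',$$
where $H,B,B',B''\subseteq\mathcal A$ and $H$ is read as a disjunction. A rule is *positive disjunctive* if $B'=B''=\emptyset$. The atoms occurring in $P$ form the set $\mathcal A(P)$. The *reduct* $P^Y$ consists of the rules $H\leftarrow B$ obtained from those with $B'\cap Y=\emptyset$ and $B''\subseteq Y$. Throughout, $\subset$ is strict inclusion.

A pair $\langle X,Y\rangle$ with $X\subseteq Y\subseteq\mathcal A$ is an *HT-model* of $P$ if $Y\models P$ and $X\models P^Y$. These pairs form the set $\mathcal{HT}(P)$, and $\mathcal{HT}(P\cup P')=\mathcal{HT}(P)\cap\mathcal{HT}(P')$. Programs are *strongly equivalent*, written $P\equiv P'$, iff they have the same HT-models (Lifschitz et al. 2001). A set $Y$ is an *answer set*, written $Y\in\mathcal{AS}(P)$, if $Y\models P$ and no $\langle X,Y\rangle$ with $X\subset Y$ is an HT-model. We let $\mathcal{AS}(P)_{\parallel V}=\{Y\setminus V\mid Y\in\mathcal{AS}(P)\}$.

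We often specify a program by its HT-models. This is possible for every set $\mathcal M$ of pairs that contains $\langle Y,Y\rangle$ whenever it contains some $\langle X,Y\rangle$ (Cabalar and Ferraris 2007). Indeed, the constraint $\bot\leftarrow Y,\mathit{not}\,(\mathcal A\setminus Y)$ removes exactly the pairs with second component $Y$. For $X\subset Y$, the rule $(Y\setminus X)\leftarrow X,\mathit{not}\,(\mathcal A\setminus Y),\mathit{not}\,\mathit{not}\,Y$ removes exactly $\langle X,Y\rangle$.

**Forgetting.** An *instance* is a pair $\langle P,V\rangle$ with $V\subseteq\mathcal A(P)$. A *forgetting operator* $\mathsf f$ maps it to a program $\mathsf f(P,V)$ over $\mathcal A(P)\setminus V$. The following properties range over all instances and all programs $R$ that do not mention $V$.

- **(wC)** $\mathcal{AS}(P)_{\parallel V}\subseteq\mathcal{AS}(\mathsf f(P,V))$.
- **(CP)** $\mathcal{AS}(P)_{\parallel V}=\mathcal{AS}(\mathsf f(P,V))$.
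- **(SI)** $\mathsf f(P\cup R,V)\equiv\mathsf f(P,V)\cup R$.
- **(SP)** $\mathcal{AS}(P\cup R)_{\parallel V}=\mathcal{AS}(\mathsf f(P,V)\cup R)$.

Let $Y\subseteq\mathcal A\setminus V$. A set $A\subseteq V$ is *relevant* for $Y$ if $Y\cup A\models P$ and there is no $A'\subset A$ with $\langle Y\cup A',Y\cup A\rangle\in\mathcal{HT}(P)$. Put
$$\mathcal R^Y_{\langle P,V\rangle}=\bigl\{\,\{X\setminus V\mid\langle X,Y\cup A\rangle\in\mathcal{HT}(P)\}\ \bigm|\ A\text{ is relevant for }Y\,\bigr\}.$$
Every member of this family contains $Y$. Directly from the definitions, $Y\in\mathcal{AS}(P)_{\parallel V}$ iff $\{Y\}$ is a member. The instance *satisfies $\Omega$* if, for some $Y$, the family is non-empty and has no least member.

The three classes of Gonçalves et al. (2017) prescribe for which $X$ the pair $\langle X,Y\rangle$ is an HT-model of the result. If the family is empty, there is no such $X$. Otherwise, $\mathsf F_{\sf SP}$ takes the intersection of the family and $\mathsf F_{\sf R}$ takes its union, while $\mathsf F_{\sf M}$ takes the least member if there is one and the union if not. They show that the first two classes satisfy **(SI)**, that $\mathsf F_{\sf SP}$ satisfies **(wC)**, and that $\mathsf F_{\sf M}$ satisfies **(CP)** but not **(SI)**.

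**Example 1** (Gonçalves et al. 2017). Let $V=\{p\}$ and let $P$ be
$$a\leftarrow p\qquad b\leftarrow\mathit{not}\,p\qquad p\leftarrow\mathit{not}\,\mathit{not}\,p.$$
Write sets of atoms as strings. The families at $\emptyset$, $a$, $b$ and $ab$ are $\emptyset$, $\{\{a\}\}$, $\{\{b\}\}$ and $\{\{a,ab\},\{b,ab\}\}$. The last one has no least member, so $\Omega$ holds.

## 3 The Degree of an Instance

From now on, we fix an instance $\langle P,V\rangle$ and let $U=\mathcal A(P)\setminus V$ and $u=|U|$. For $I\subseteq U$, we write $\mathcal R^I$ for $\mathcal R^I_{\langle P,V\rangle}$. Let $N$ be a set of $m$ atoms outside $\mathcal A(P)$, and let $W=U\cup N$. A *context* is a program over $W$.

The *survivors* of a context $R$ at $Y\subseteq W$ are the sets $X\subset Y$ with $X\models R^Y$. The *trace* of $R$ at $Y$ is
$$\mathit{tr}_Y(R)=\{X\cap U\mid X\text{ is a survivor of }R\text{ at }Y\}.$$
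A set $T\subseteq2^I$ is a *transversal* of $\mathcal R^I$ if it meets every member of $\mathcal R^I$. It is *minimal* if no proper subset is a transversal. If $\mathcal R^I$ is empty, every $T$ is a transversal. Otherwise, $\{I\}$ is a minimal transversal, and hence no other minimal transversal contains $I$.

The next lemma describes how a context acts on $P$. It rephrases the reasoning behind $\Omega$, which goes back to the study of equivalence under projection by Eiter et al. (2005).

**Lemma 1.** *Let $R$ be a context, $Y\subseteq W$ and $I=Y\cap U$.*

1. *If $Y\not\models R$, then $\mathcal R^Y_{\langle P\cup R,V\rangle}$ is empty. Otherwise, it consists of the sets $\{X\subseteq Y\mid X\models R^Y,\ X\cap U\in E\}$ for $E\in\mathcal R^I$.*
2. *$Y\in\mathcal{AS}(P\cup R)_{\parallel V}$ iff $Y\models R$ and $\mathit{tr}_Y(R)$ is not a transversal of $\mathcal R^I$.*

*Proof.* Let $X\subseteq Y$ and $A'\subseteq A\subseteq V$. The pair $\langle X\cup A',Y\cup A\rangle$ is an HT-model of $P\cup R$ iff
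$$\langle X,Y\rangle\in\mathcal{HT}(R)\quad\text{and}\quad\langle(X\cap U)\cup A',I\cup A\rangle\in\mathcal{HT}(P).$$
If $Y\not\models R$, no $A$ is relevant. If $Y\models R$, the case $X=Y$ shows that $A$ is relevant for $Y$ in $P\cup R$ iff it is relevant for $I$ in $P$. The general case then gives (1).

The set associated with $E$ in (1) equals $\{Y\}$ iff $E\cap\mathit{tr}_Y(R)=\emptyset$. This gives (2). ∎

To exclude one of its models $Y$, a context must thus leave enough survivors to form a transversal. The degree measures how many may be needed.

**Definition 1 (Degree).** The *degree* $\omega$ of $\langle P,V\rangle$ is the largest size of a minimal transversal of a family $\mathcal R^I$ with $I\subseteq U$. If all these families are empty, we set $\omega=1$.

**Proposition 1.** *We have $\omega\le2^{|V|}$. Moreover, $\langle P,V\rangle$ satisfies $\Omega$ iff $\omega\ge2$.*

*Proof.* Each element of a minimal transversal $T$ is the only element of $T$ in some member of $\mathcal R^I$. Hence $|T|\le|\mathcal R^I|\le2^{|V|}$.

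If $\mathcal R^I$ is empty or has a least member, its minimal transversals have at most one element. Otherwise, $D=\bigcap\mathcal R^I$ is a proper subset of every member, so $2^I\setminus D$ contains a minimal transversal. That transversal is not empty. Nor is it a singleton, since the element of a singleton transversal lies in $D$. ∎

**Example 2.** The instance of Example 1 has degree 2, because $\{\{a\},\{b\}\}$ is a minimal transversal at $ab$.

Every degree $d$ with $2\le d\le2^{|V|}$ occurs. Choose a surjection $\lambda:2^V\to\{1,\dots,d\}$ and let $P_d$ consist of
$$p\leftarrow\mathit{not}\,\mathit{not}\,p\quad(p\in V),\qquad a_{\lambda(A)}\leftarrow\mathit{not}\,(V\setminus A),\ \mathit{not}\,\mathit{not}\,A\quad(A\subseteq V).$$
The members of $\mathcal R^I$ are the sets $\{X\subseteq I\mid a_l\in X\}$ with $a_l\in I$, so there are at most $d$ of them. For $I=U$, the singletons $\{a_1\},\dots,\{a_d\}$ form a minimal transversal. Hence $\omega=d$.

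## 4 Forgetting in Pieces

Gonçalves et al. (2017) do not fix a formal meaning for modularity beyond **(SI)**. We use two notions, both far weaker than **(SI)**. Let $Z$ be a possibly empty set of $z$ *auxiliary atoms*, disjoint from $W\cup V$. All functions below may depend arbitrarily on $P$, $V$, $N$ and $Z$.

**Definition 2 (Schemes).** Let $n\ge2$ and $t\ge1$.

- An *$n$-scheme* consists of functions $\tau_1,\dots,\tau_n$ that map tuples $\mathbf R=(R_1,\dots,R_n)$ of contexts, called *modules*, to programs over $W\cup Z$, such that $\tau_i$ does not depend on $R_i$. The context represented by $\mathbf R$ is $R=\bigcup_iR_i$, and the *result* is $\bigcup_i\tau_i(\mathbf R)$.
- A *$t$-local scheme* is a function $\tau$ that maps contexts with at most $t$ rules to programs over $W\cup Z$. Its *result* on a context $R$ is $\bigcup\{\tau(S)\mid S\subseteq R,\ |S|\le t\}$.

An operator with **(SI)** is given, up to strong equivalence, by the 1-local scheme with $\tau(\emptyset)=\mathsf f(P,V)$ and $\tau(\{r\})=\{r\}$. A $t$-local scheme yields an $n$-scheme with the same results for every $n>t$: let $\tau_i(\mathbf R)$ be its result on $\bigcup_{j\ne i}R_j$. Rewriting each module separately is also an $n$-scheme, and so is rewriting all pairs of modules if $n>2$.

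**Definition 3.** A scheme is *complete* if, for every input, the context $R$ and the result $Q$ satisfy
$$\mathcal{AS}(P\cup R)_{\parallel V}\subseteq\mathcal{AS}(Q)_{\parallel Z}.$$
It is *exact* if equality always holds. It has *ambiguity* $s\ge1$ if, for each $Y\subseteq W$, there are at most $s$ sets $B\subseteq Z$ such that $Y\cup B$ is an answer set of some result. It is *silent* if it has ambiguity 1.

Completeness and exactness are the counterparts of **(wC)** and **(CP)**. Some restriction on auxiliary atoms is needed, since merely renaming $V$ gives an exact 1-local scheme that forgets nothing. An answer set produced by a silent scheme discloses nothing beyond its restriction to $W$. Every scheme has ambiguity $2^z$, so schemes without auxiliary atoms are silent.

Rewriting the context does add power.

**Example 3.** Take the instance of Example 1 with $N=Z=\emptyset$. For $|S|\le1$, let $\tau(S)$ have the following HT-models:

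- $\langle Y,Y\rangle$ for every non-empty $Y\subseteq\{a,b\}$ with $Y\models S$;
- $\langle\emptyset,ab\rangle$, provided that both $\langle a,ab\rangle$ and $\langle b,ab\rangle$ are HT-models of $S$.

Intersecting over all $S\subseteq R$ gives the same description with $R$ in place of $S$. By Lemma 1, this 1-local scheme is exact, although $\Omega$ holds.

Here one HT-model of the result stands for two survivors of the context. With auxiliary atoms, the same idea works in general.

**Theorem 1.** *For every instance and every $N$, there is an exact and silent 1-local scheme with $(\omega-1)(u+m)$ auxiliary atoms. Its result on $R$ consists of a program depending only on $\langle P,V\rangle$, of $2(\omega-1)(u+m)$ constraints, and of $\omega$ renamed copies of $R$.*

*Proof.* For $w\in W$, let $w^{(1)}=w$ and let $w^{(2)},\dots,w^{(\omega)}$ be auxiliary atoms. Extend this notation to sets and rules, and put $Y^*=Y^{(1)}\cup\dots\cup Y^{(\omega)}$. Let $L$ consist of the constraints
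$$\bot\leftarrow w,\mathit{not}\,w^{(l)}\qquad\bot\leftarrow w^{(l)},\mathit{not}\,w\qquad(w\in W,\ 2\le l\le\omega).$$
Its HT-models are all pairs whose second component has the form $Y^*$.

For each $I$ with $\mathcal R^I\ne\emptyset$ and each minimal transversal $T$ of $\mathcal R^I$, fix a list $I_1,\dots,I_\omega$ of the elements of $T$, with repetitions if necessary. Let $Q$ be a program over $U^*$ whose HT-models are the resulting pairs
$$\langle I_1^{(1)}\cup\dots\cup I_\omega^{(\omega)},\ I^*\rangle.$$
Such a program exists because $T=\{I\}$ contributes $\langle I^*,I^*\rangle$. Define $\tau(\emptyset)=Q\cup L$ and $\tau(\{r\})=\{r^{(1)},\dots,r^{(\omega)}\}$.

The classical models of the result on $R$ are the sets $Y^*$ with $Y\models R$ and $\mathcal R^I\ne\emptyset$, where $I=Y\cap U$. In particular, the scheme is silent. Such a model fails to be an answer set iff there are models $X_1,\dots,X_\omega\subseteq Y$ of $R^Y$, not all equal to $Y$, such that $X_1\cap U,\dots,X_\omega\cap U$ is the list of a minimal transversal $T$ of $\mathcal R^I$.

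Suppose that such sets exist. If $T=\{I\}$, any $X_l\ne Y$ is a survivor with $X_l\cap U=I$. Otherwise $I\notin T$, so all $X_l$ are survivors. In both cases $T\subseteq\mathit{tr}_Y(R)$, so the trace is a transversal.

Conversely, if the trace is a transversal, it contains a minimal one. Choosing a survivor for each entry of its list gives sets $X_l$ as required. Exactness now follows from Lemma 1. ∎

**Example 4.** For Example 1, write the second copy with primes. Together with $L$, the following rules have the HT-models of $Q\cup L$:
$$\begin{aligned}a&\leftarrow\mathit{not}\,\mathit{not}\,a&\qquad a'&\leftarrow\mathit{not}\,b&\qquad a'&\leftarrow b,\mathit{not}\,\mathit{not}\,a\\ b'&\leftarrow\mathit{not}\,\mathit{not}\,b'&b&\leftarrow\mathit{not}\,a&b&\leftarrow a',\mathit{not}\,\mathit{not}\,b\end{aligned}$$
Adding $R$ and its primed copy yields the answer sets of $P\cup R$, with $p$ removed and every other atom duplicated.

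## 5 On the Limits of Modularity

Copying the whole context seems wasteful, and one may hope that pieces which see nearly all of it can do better. The following theorem shows that they cannot.

**Theorem 2.** *Let $\langle P,V\rangle$ satisfy $\Omega$, let $n\ge2$, and let $|N|=m$. There are a set $Y\subseteq W$ and a non-empty family $\mathcal D$ of $n$-tuples of positive disjunctive contexts with the following properties.*

1. *$Y\notin\mathcal{AS}(P\cup R_1\cup\dots\cup R_n)_{\parallel V}$ for all $(R_1,\dots,R_n)\in\mathcal D$.*
2. *For every complete $n$-scheme with $z$ auxiliary atoms and ambiguity $s$, the fraction of tuples in $\mathcal D$ whose result $Q$ satisfies $Y\notin\mathcal{AS}(Q)_{\parallel Z}$ is less than $2^{\,s(u+m+z+1)-\omega(m-3n)}$.*

*In particular, every exact $n$-scheme with these parameters satisfies*
$$s\,(u+m+z+1)>\omega\,(m-3n).\tag{1}$$

The pieces of an $n$-scheme resemble players in the number-on-the-forehead model of Chandra et al. (1983), where each player sees all inputs but one. An HT-model that refutes a candidate answer set is a certificate accepted by all players. We will show that there are too few such certificates.

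Let $J$ be a finite set and consider matrices $x\in\{0,1\}^{n\times J}$, with columns $x^j$. A *cylinder intersection* is a set $K=K_1\cap\dots\cap K_n$ of matrices such that membership in $K_i$ does not depend on row $i$. Cylinder intersections are closed under intersection.

Our argument doubles one row at a time using the Cauchy–Schwarz inequality, a method due to Babai et al. (1992). Sherstov (2012) applied it inductively to $d$ instances of set disjointness, and Rao and Yehudayoff (2015) used his bound for monochromatic cylinder intersections. For instances of size $M$, that bound decays like $M^{-d/2}$. This would halve the leading term on the right of (1), and so give no obstruction for $\omega=2$. We obtain $M^{-d}$ by running the induction with complex weights and then taking a derivative. Derivatives are used, in a different way, by Sherstov (2014).

Let $\mathbf 1$ denote the all-ones column. For $c\in\{0,1\}^n$, let $\sigma(c)=1$ if $c$ has an even number of zeros, and $\sigma(c)=-1$ otherwise. For $n\ge1$, call a function $\mu:\{0,1\}^n\to\mathbb C$ *$n$-admissible* if, with $\varepsilon=4^{-n}$:

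- (A1) $\operatorname{Im}\mu=y\,\sigma$ for some real number $y$;
- (A2) $|\mu(c)-1|\le\varepsilon$ for all $c\ne\mathbf 1$;
- (A3) $\operatorname{Re}\mu(\mathbf 1)\ge-\varepsilon$.

Then $|y|\le\varepsilon$, and $\operatorname{mass}(\mu)=\sum_c\mu(c)$ is a positive real number.

**Lemma 2.** *If $K\subseteq\{0,1\}^{n\times J}$ is a cylinder intersection and each $\mu_j$, $j\in J$, is $n$-admissible, then*
$$\Bigl|\sum_{x\in K}\prod_{j\in J}\mu_j(x^j)\Bigr|\le\prod_{j\in J}\operatorname{mass}(\mu_j).$$

*Proof.* We use induction on $n$. For $n=1$, the set $K$ is empty or contains all matrices, and the claim is immediate.

Let $n\ge2$, so that $\varepsilon\le1/16$. Write a column as $(v,e)$ with $v\in\{0,1\}^{n-1}$ and $e\in\{0,1\}$. For an $n$-admissible $\mu$, let $w(v)=\mu(v,0)+\mu(v,1)$. This number is real by (A1), and it is at least $1-2\varepsilon$ by (A2) and (A3). For $e,e'\in\{0,1\}$, define
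$$\mu^{ee'}(v)=\frac{2\,\mu(v,e)\,\overline{\mu(v,e')}}{w(v)}.$$
We first check that each $\mu^{ee'}$ is $(n-1)$-admissible, that is, satisfies the three conditions with $4\varepsilon$ in place of $\varepsilon$.

*Condition (A1).* The functions $\mu^{00}$ and $\mu^{11}$ are real and non-negative. Write $\mu(v,1)=\rho_1+\mathrm iy\sigma(v)$ and $\mu(v,0)=\rho_0-\mathrm iy\sigma(v)$, with real $\rho_0,\rho_1$ depending on $v$. Since $w(v)=\rho_0+\rho_1$, we get
$$\mu^{10}(v)=\frac{2(\rho_0\rho_1-y^2)}{w(v)}+2\mathrm iy\,\sigma(v),\tag{2}$$
and $\mu^{01}$ is the complex conjugate of $\mu^{10}$.

*Condition (A2).* For $v\ne\mathbf 1$, each of $\mu(v,0)$, $\mu(v,1)$ and $w(v)/2$ is within $\varepsilon$ of 1. Hence
$$|\mu^{ee'}(v)-1|\le\frac{(2\varepsilon+\varepsilon^2)+\varepsilon}{1-\varepsilon}\le4\varepsilon.$$

*Condition (A3).* Only $e\ne e'$ needs attention. At $v=\mathbf 1$ we have $\rho_1\ge-\varepsilon$ and $0<\rho_0\le1+\varepsilon$. By (2), the real part is at least
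$$-\frac{2\varepsilon(1+2\varepsilon)}{1-2\varepsilon}\ge-4\varepsilon.$$

This proves admissibility. Moreover, $\sum_{e,e'}\mu^{ee'}(v)=2w(v)$, and therefore
$$\sum_{e,e'}\tfrac12\operatorname{mass}(\mu^{ee'})=\sum_vw(v)=\operatorname{mass}(\mu).\tag{3}$$

Now write a matrix as $(\beta,\alpha)$, where $\alpha\in\{0,1\}^J$ is its last row. Let $K'=K_1\cap\dots\cap K_{n-1}$ and $\Pi=\prod_j\operatorname{mass}(\mu_j)$. With $w_j$ obtained from $\mu_j$ as above, put
$$F(\beta)=\sum_{\alpha:\,(\beta,\alpha)\in K'}\ \prod_j\mu_j(\beta^j,\alpha_j),\qquad\hat w(\beta)=\prod_jw_j(\beta^j)>0.$$
Membership in $K_n$ depends only on $\beta$, so the quantity to be bounded is at most $\sum_\beta|F(\beta)|$. As $\sum_\beta\hat w(\beta)=\Pi$, the Cauchy–Schwarz inequality gives
$$\Bigl(\sum_\beta|F(\beta)|\Bigr)^2\le\Pi\sum_\beta\frac{|F(\beta)|^2}{\hat w(\beta)}=\Pi\sum_{\alpha,\alpha'}2^{-|J|}\sum_{\beta\in K_{\alpha\alpha'}}\prod_j\mu_j^{\alpha_j\alpha'_j}(\beta^j),$$
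where $K_{\alpha\alpha'}=\{\beta\mid(\beta,\alpha)\in K'\text{ and }(\beta,\alpha')\in K'\}$. This set is a cylinder intersection of matrices with $n-1$ rows. By the triangle inequality, the induction hypothesis and (3), the right-hand side is at most
$$\Pi\sum_{\alpha,\alpha'}\prod_j\tfrac12\operatorname{mass}\bigl(\mu_j^{\alpha_j\alpha'_j}\bigr)=\Pi^2.\qquad∎$$

Suppose that $J$ is partitioned into *blocks* $J_1,\dots,J_d$, each of size $M\ge1$. Call a matrix *full* if every block contains an all-ones column, and *tight* if every block contains exactly one.

**Lemma 3.** *A cylinder intersection that consists of full matrices contains at most a fraction $(8^n/M)^d$ of the tight matrices.*

*Proof.* For $\zeta\in\mathbb C$, let $\mu_\zeta(\mathbf 1)=\zeta$, and let $\mu_\zeta(c)=1+\zeta\sigma(c)$ for $c\ne\mathbf 1$. If $|\zeta|\le4^{-n}$, this function is $n$-admissible and has mass $2^n-1$. Given the cylinder intersection $K$, consider the polynomial
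$$g(\zeta_1,\dots,\zeta_d)=\sum_{x\in K}\ \prod_{l=1}^d\ \prod_{j\in J_l}\mu_{\zeta_l}(x^j).$$
By Lemma 2, $|g|\le(2^n-1)^{dM}$ whenever all $|\zeta_l|\le4^{-n}$.

A matrix with $h_l$ all-ones columns in block $J_l$ contributes $\prod_l\zeta_l^{h_l}$ times a polynomial with constant term 1. On $K$, all $h_l$ are at least 1. So the coefficient of $\zeta_1\cdots\zeta_d$ in $g$ is the number of tight matrices in $K$.

This coefficient is the average of $g/(\zeta_1\cdots\zeta_d)$ over the torus $|\zeta_1|=\dots=|\zeta_d|=4^{-n}$. It is therefore at most $4^{nd}(2^n-1)^{dM}$. There are $M^d(2^n-1)^{d(M-1)}$ tight matrices in total, so the fraction is at most $(4^n(2^n-1)/M)^d$. ∎

It remains to encode these matrices as modules.

*Proof of Theorem 2.* Choose $I\subseteq U$ and a minimal transversal $\{I_1,\dots,I_\omega\}$ of $\mathcal R^I$ of size $\omega$. Since $\omega\ge2$, every $I_l$ is a proper subset of $I$. Let $Y=I\cup N$, and define
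$$J_l=\{I_l\cup N'\mid N'\subseteq N\},\qquad J=J_1\cup\dots\cup J_\omega.$$
These blocks are disjoint, have size $M=2^m$, and consist of proper subsets of $Y$.

For $X\subset Y$, let $r_X$ be the positive disjunctive rule $(Y\setminus X)\leftarrow X$. The only subset of $Y$ that violates it is $X$. For $C\subseteq J$, let
$$R[C]=\{r_X\mid X\subset Y,\ X\notin C\}.$$
Then $Y\models R[C]$, the set of survivors of $R[C]$ at $Y$ is $C$, and $R[C]\cup R[C']=R[C\cap C']$. By Lemma 1 and the minimality of the transversal,
$$Y\notin\mathcal{AS}(P\cup R[C])_{\parallel V}\quad\text{iff}\quad C\text{ meets every block}.\tag{4}$$

Read the rows of $x\in\{0,1\}^{n\times J}$ as sets $C_1,\dots,C_n\subseteq J$, and let $\mathbf R(x)=(R[C_1],\dots,R[C_n])$. This tuple represents the context $R[C_1\cap\dots\cap C_n]$, and $C_1\cap\dots\cap C_n$ meets every block iff $x$ is full. The map $x\mapsto\mathbf R(x)$ is injective. We let $\mathcal D=\{\mathbf R(x)\mid x\text{ is tight}\}$, so that the first claim follows from (4).

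The second claim is trivial if $m\le3n$, so assume $m>3n$. Fix a complete $n$-scheme with ambiguity $s$, and let $Q(x)$ be its result on $\mathbf R(x)$. Let $Y_1,\dots,Y_{s'}$ be the sets of the form $Y\cup B$, with $B\subseteq Z$, that are answer sets of some result. We have $s'\le s$. Completeness at the zero matrix gives $s'\ge1$.

For each $h\le s'$, the set $\{x\mid Y_h\notin\mathcal{AS}(Q(x))\}$ is the union of the sets
$$\{x\mid Y_h\not\models\tau_i(\mathbf R(x))\}\qquad(1\le i\le n)$$
and the sets
$$\{x\mid\langle X,Y_h\rangle\in\mathcal{HT}(\tau_i(\mathbf R(x)))\text{ for all }i\}\qquad(X\subset Y_h).$$
All of them are cylinder intersections, because $\tau_i(\mathbf R(x))$ does not depend on row $i$. Their number is at most $n+2^{u+m+z}-1<2^{u+m+z+1}$.

Intersecting over $h$ and distributing, we find that
$$G=\{x\mid Y\notin\mathcal{AS}(Q(x))_{\parallel Z}\}$$
is a union of fewer than $2^{s(u+m+z+1)}$ cylinder intersections. By completeness and (4), every matrix in $G$ is full. By Lemma 3, each of these cylinder intersections contains at most a fraction $2^{-\omega(m-3n)}$ of the tight matrices. This proves the second claim.

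For an exact scheme, $G$ contains all tight matrices, and (1) follows. ∎

We can now answer the question about $\mathsf F_{\sf M}$. Once there are enough further atoms, either every context can be left untouched, or the answer sets cannot be preserved piecewise at all.

**Corollary 1.** *For every instance $\langle P,V\rangle$ and every $n\ge2$, the following are equivalent.*

1. *$\langle P,V\rangle$ does not satisfy $\Omega$.*
2. *For every $N$, every context $R$ and every $\mathsf f\in\mathsf F_{\sf M}$, we have $\mathsf f(P\cup R,V)\equiv\mathsf f(P,V)\cup R$.*
3. *For some $N$ with $|N|>u+6n$, there is an exact $n$-scheme without auxiliary atoms.*

*Proof.* Assume the first statement. If $Y\models R$ and $\mathcal R^{Y\cap U}$ is non-empty, the latter has a least member $E$. By Lemma 1, $\{X\subseteq Y\mid X\models R^Y,\ X\cap U\in E\}$ is then the least member of $\mathcal R^Y_{\langle P\cup R,V\rangle}$. For all other $Y$, that family is empty. So the two programs in the second statement have the same HT-models.

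Assume the second statement. Then $\tau_i(\mathbf R)=\mathsf f(P,V)\cup\bigcup_{j\ne i}R_j$ defines an $n$-scheme for every $N$. It is exact because $\mathsf F_{\sf M}$ satisfies **(CP)**.

Finally, suppose that the third statement and $\Omega$ both hold. Inequality (1) with $s=1$, $z=0$ and $\omega\ge2$ gives $u+m+1>2(m-3n)$. Hence $m\le u+6n$, a contradiction. ∎

Theorem 2 also limits improvements of $\mathsf F_{\sf SP}$. A complete $n$-scheme without auxiliary atoms avoids the spurious answer set $Y$ on less than a fraction $2^{u+1+3\omega n-(\omega-1)m}$ of $\mathcal D$. So, on this family, arbitrary rewriting of the modules removes almost none of the overestimation.

Combining Theorems 1 and 2 gives the price of modularity.

**Corollary 2.** *Let $\langle P,V\rangle$ satisfy $\Omega$ and let $n\ge2$.*

1. *The least number $z$ of auxiliary atoms in an exact and silent $n$-scheme satisfies*
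$$(\omega-1)m-u-3\omega n\ \le\ z\ \le\ (\omega-1)(m+u).$$
2. *For all sufficiently large $m$, every exact $n$-scheme, silent or not, has at least $\log_2\omega$ auxiliary atoms.*

*Proof.* The first lower bound is (1) with $s=1$, and the upper bound is Theorem 1. For the second claim, apply (1) with $s=2^z$. For each of the finitely many $z$ with $2^z<\omega$, it fails when $m$ is large. ∎

**Example 5.** Consider $P_d$ from Example 2 with $|V|=k\ge1$ and $d=2^k$, and fix $n$. A silent exact $n$-scheme needs $(2^k-1)m-O(1)$ auxiliary atoms. If silence is dropped and $m$ is large, $k$ auxiliary atoms are still needed, so not one atom can be saved over renaming $V$.

## 6 Trading Atoms for Locality

Theorem 1 rewrites one rule at a time but uses many auxiliary atoms. With fewer atoms, several rules must be rewritten together. The degree determines this trade-off as well.

**Theorem 3.** *Let $\langle P,V\rangle$ satisfy $\Omega$, let $|N|=m$ and $|Z|=z$, and put $\theta=2^{m-(m+z)/\omega}$ and $\kappa=2^{2^u}$. The least $t\ge1$ for which an exact and silent $t$-local scheme exists satisfies*
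$$2^{-u/\omega}\,\theta\ <\ t\ \le\ \lceil4\kappa\max\{1,\theta\}\rceil.$$

*Proof. Lower bound.* The counting is in the style of the critical-clause argument of Paturi et al. (1999). We reuse $Y$, the blocks $J_l$ and the contexts $R[C]$ from the proof of Theorem 2.

Let $\tau$ be an exact and silent $t$-local scheme. By (4), the result on $R[\emptyset]$ has an answer set $\hat Y$ with $\hat Y\cap W=Y$. By silence, no other extension of $Y$ is an answer set of any result. Since $R[C]\subseteq R[\emptyset]$, the set $\hat Y$ is a classical model of the result on every $R[C]$.

Call $C\subseteq J$ a *selector* if it has exactly one element in each block. There are $2^{m\omega}$ selectors. For each of them, $\hat Y$ is not an answer set of the result on $R[C]$, by (4). So some $\hat X\subset\hat Y$ *serves* $C$, meaning that $\langle\hat X,\hat Y\rangle$ is an HT-model of that result.

Fix $\hat X\subset\hat Y$ and an index $l$. By (4), exactness and silence, $\hat Y$ is an answer set of the result on $R[J\setminus J_l]$. Hence there is a set $S_l\subseteq R[J\setminus J_l]$ of at most $t$ rules with $\langle\hat X,\hat Y\rangle\notin\mathcal{HT}(\tau(S_l))$.

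If $\hat X$ serves a selector $C$, then $S_l\not\subseteq R[C]$. The only rule of $R[J\setminus J_l]$ outside $R[C]$ is $r_X$, where $X$ is the element of $C\cap J_l$. Thus $r_X\in S_l$, which leaves at most $t$ possibilities for $X$. As this holds for every $l$, the set $\hat X$ serves at most $t^\omega$ selectors. Therefore $2^{m\omega}<2^{u+m+z}\,t^\omega$, which is the lower bound.

*Upper bound.* Let $t=\lceil4\kappa\max\{1,\theta\}\rceil$. Fix $Y\subseteq W$ with $\mathcal R^I\ne\emptyset$, where $I=Y\cap U$, and let $m'=|Y\cap N|$.

A *test* is a collection of sets $D$, each consisting of at most $t$ proper subsets of $Y$. A context *passes* the test if every such $D$ contains one of its survivors at $Y$. A set survives a context iff it survives each of its rules. So, if $R$ fails a test, at most $t$ of its rules already eliminate all elements of some $D$. Consequently, $R$ passes a test iff all its subsets of size at most $t$ do.

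We claim that there is a list of at most $2^{|Y|+z}-1$ tests such that $\mathit{tr}_Y(R)$ is a transversal of $\mathcal R^I$ iff $R$ passes one of them. There are three cases.

- If $Y=\emptyset$, the trace is always empty, and the empty list works.
- If $Y\ne\emptyset$ and $2^{|Y|}\le t$, use the single test formed by the sets $\{X\subset Y\mid X\cap U\in E\}$ for $E\in\mathcal R^I$.
- If $2^{|Y|}>t$, partition the subsets of $Y\cap N$ into $q=\lceil2^{m'}/t\rceil$ classes of size at most $t$. Take one test for each minimal transversal $T$ and each assignment of a class $\Gamma_{I'}$ to every $I'\in T$. This test consists of the sets $\{I'\cup N'\mid N'\in\Gamma_{I'}\}\setminus\{Y\}$ for $I'\in T$.

In the third case, $R$ passes some test iff its trace contains a minimal transversal, and there are at most $\kappa q^\omega$ tests. If $q=1$, this is enough because $\kappa<t<2^{|Y|}$. If $q\ge2$, we use $\theta\ge2^{m'-(m'+z)/\omega}$ to obtain
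$$q\le\frac{2^{m'+1}}t\le\frac{2^{(m'+z)/\omega}}{2\kappa},\qquad\text{and hence}\qquad\kappa q^\omega\le2^{m'+z-1}\le2^{|Y|+z}-1.$$
This proves the claim.

For each such $Y$, assign distinct proper subsets of $Y\cup Z$ as *names* to the tests on its list. For $|S|\le t$, let $\tau(S)$ have exactly the following HT-models, for every $Y$ with $Y\models S$ and $\mathcal R^{Y\cap U}\ne\emptyset$:

- $\langle Y\cup Z,Y\cup Z\rangle$;
- $\langle X,Y\cup Z\rangle$, whenever $X$ names a test for $Y$ that $S$ passes.

The HT-models of the result on $R$ have the same description with $R$ in place of $S$. By the claim and Lemma 1, its answer sets are the sets $Y\cup Z$ with $Y\in\mathcal{AS}(P\cup R)_{\parallel V}$. So the scheme is exact and silent. ∎

**Example 6.** For the instance of Example 1, we have $u=\omega=2$. Without auxiliary atoms, the optimal locality is $\Theta(2^{m/2})$, and it exceeds $2^{m/2-1}$. A rule-by-rule rewriting like that of Example 3 is therefore impossible as soon as the context may use two further atoms.

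## 7 Concluding Remarks

We have studied how far the modularity of $\mathsf F_{\sf SP}$ and $\mathsf F_{\sf R}$ can be carried over to operators that preserve answer sets. If $\Omega$ does not hold for $\langle P,V\rangle$, then $\mathsf F_{\sf M}$ can leave every context untouched. If it holds and the context has enough further atoms, no operator with **(CP)** can be assembled from pieces that each overlook one of $n$ modules. Since the argument uses only answer sets, it equally covers the operators of Wang et al. (2013) and of Gonçalves et al. (2019).

The degree turns criterion $\Omega$ into a scale. Asymptotically, it is the factor by which the vocabulary must grow if modularity is to be restored with silent atoms. It also fixes the exponent in the trade-off between auxiliary atoms and locality.

These are worst-case bounds over disjunctive contexts, and they do not rule out better schemes for restricted ones. For facts, no rewriting is needed at all (Gonçalves et al. 2019), and the price for normal contexts remains to be determined. It is also open how many auxiliary atoms are needed for ambiguity $s$ strictly between $1$ and $\omega$, where Theorem 2 gives the lower bound $(\omega/s-1)m-O(1)$.
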